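# A SHARP INSTABILITY THRESHOLD FOR LAST-IN-FIRST-OUT PEELING IN LDPC COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear compressive sensing schemes recover a $k$-sparse signal by peeling a sparse bipartite graph. The peeling order is usually left unspecified, since it has no effect on which entries are recovered. This paper shows that it has a drastic effect on their accuracy when each amplitude is read from a single measurement. If pending entries are kept in a queue, the average error is of the order of the noise at every load below the peeling threshold. If they are kept in a stack, this holds only up to a second threshold, at which the density evolution map ceases to be a contraction. Beyond it, a positive fraction of the entries have their noise amplified by $\exp(\Theta(\sqrt{k}))$. The error propagation graph then has $\exp((\Gamma+o(1))\sqrt{k})$ paths, where $\Gamma$ is a universal constant times an explicit integral. For left degree three, the instability occurs between $1.222k$ and $1.5k$ bins.

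## I. Introduction

Measurement matrices modeled on low-density parity-check (LDPC) codes allow a sparse signal to be recovered in time sublinear in its dimension [1]–[4]. Each signal entry is hashed to $d$ bins. The decoder finds a bin with one unknown entry, estimates that entry, and subtracts it from its other bins. For real amplitudes the subtraction is inexact, so every estimate inherits errors from earlier ones.

Existing analyses keep these dependencies short. Price [5] bounded the error by counting dependency paths. Chen and Guo [1] introduced the error propagation graph and its message passing rules. Both works use so many bins that the graph splits into small components. This takes more than $d(d-1)k$ bins, which is $6k$ for $d=3$, although peeling succeeds with about $1.222k$ bins [6]. Li et al. [4] instead control error propagation while recovering a large fraction of the support.

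The decoder of [1] selects the next entry arbitrarily, in keeping with the fact that the schedule does not affect the success of peeling (see, e.g., [7]). Results on random hypergraphs bound the shortest peeling sequence that reaches a given node [8], [9] and the number of parallel rounds [10]. To our knowledge, the effect of a sequential order on the error has not been studied.

This paper answers that question for the two standard orders. First, a queue has bounded average error at every load below the peeling threshold. Second, a stack has a sharp instability threshold strictly below the peeling threshold, and we determine the growth exponent of its error propagation graph. Third, the instability is not an artifact of counting paths: with high probability, the actual errors are stretched-exponentially large.

The proofs borrow the random-lifetime exposure of Janson and Luczak [11], and the observation that depth-first search follows a path of linear length in a supercritical graph [12], [13]. Along that path the error behaves like Ulam's sequence, in which each term is the previous term plus a random earlier one. Kac [14] found the $\exp(\Theta(\sqrt n))$ growth of its first two moments, and Ben-Naim and Krapivsky [15] studied its typical growth numerically.

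## II. System Model

A vector $\boldsymbol x\in\mathbb R^n$ with $k$ nonzero entries is observed through
$$\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol z,$$
where $\boldsymbol z$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$. To isolate error propagation, we assume that singleton bins and their indices are always identified correctly. This holds, for example, when the support is known, as in [5].

Limits are taken as $k\to\infty$, and "whp" means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability. The positive constants $C$, $\eta$ and $\kappa$ do not depend on $k$ and may change between occurrences.

## III. Measurement Matrix Design

Fix $d\ge3$ and a load $\lambda>0$, and take $b=\lceil dk/\lambda\rceil$ bins. Each index independently receives a uniformly random ordered list of $d$ distinct bins. The $k$ indices in the support are called *nodes*.

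In [1], index $i$ contributes $x_i\boldsymbol g_i$ to each of its bins, where $\boldsymbol g_i\in\{\pm1\}^c$. We study the case in which amplitudes are read from one of the $c$ rows. After the sign is absorbed into $x_i$, that row gives
$$y_j=\sum_{i\text{ in bin }j}x_i+z_j .$$
Remark 1 treats estimates that use the whole vector $\boldsymbol g_i$.

Define
$$u(r)=1-e^{-r},\qquad F(r)=\lambda u(r)^{d-1},\qquad \lambda_*=\min_{r>0}\frac{r}{u(r)^{d-1}} .$$
Here $F$ is the density evolution map. For $\lambda<\lambda_*$, peeling recovers all nodes whp [6]. We assume $\lambda<\lambda_*$ throughout.

The quantity $\max_{0\le r\le\lambda}F'(r)$ is continuous and strictly increasing in $\lambda$. Let $\lambda_s$ be the load at which it equals one. At load $\lambda_*$, the map $F$ has a fixed point in $(0,\lambda_*)$, while $F(0)=F'(0)=0$. Hence $\lambda_s<\lambda_*$. The function $F'$ is unimodal with its peak at $\ln(d-1)$, which gives
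$$\lambda_s=\Big(\frac{d-1}{d-2}\Big)^{d-2}\qquad(3\le d\le14).$$

## IV. Recovery Algorithm Design

We use the peeling decoder of [1], with each node keeping its first estimate.

Initially, all bins with exactly one node are removed. A node $i$ in such a bin receives $\hat x_i=y_j$ from the first such bin $j$ on its list. These nodes enter a list $L$ in order of index.

While $L$ is nonempty, take a node $i$ out of $L$. For each remaining bin $j$ of $i$, in order:

1. Replace $y_j$ by $y_j-\hat x_i$.
2. If exactly one node $\ell$ has not been subtracted from bin $j$, remove the bin. If in addition $\ell$ has no estimate, set $\hat x_\ell=y_j$ and insert $\ell$ into $L$.

A *queue* takes the oldest node of $L$, and a *stack* takes the newest.

Let $m(i)$ be the bin from which $i$ is estimated. The *error propagation graph* has an edge $\ell\to i$ for every other node $\ell$ in $m(i)$. The error $p_i=\hat x_i-x_i$ and the number $V_i$ of directed paths ending at $i$ satisfy
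$$p_i=z_{m(i)}-\sum_{\ell\to i}p_\ell,\qquad V_i=1+\sum_{\ell\to i}V_\ell. \tag{1}$$
Put $V=\sum_iV_i$. By (1),
$$\mathsf E\big[\,|p_i|\ \big|\ \boldsymbol A\big]\le\sigma V_i,\qquad |p_i|\le V_i\max_j|z_j|. \tag{2}$$

The count $V$ also has an exact interpretation. If the nonzero matrix entries carry independent random signs, as in [5], then distinct paths make orthogonal contributions. Given the graph, the mean of $\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2$ over signs and noise is then $\sigma^2V$.

## V. Main Results and Proof

Take a unit-intensity Poisson process on $\{(v,v'):v<v'\}$ and regard its points as intervals $[v,v')$. Let $Z(T)$ count the families of pairwise disjoint intervals inside $[0,T]$, including the empty family. The function $\varphi(T)=\mathsf E\ln Z(T)$ is positive and superadditive. Moreover, $\mathsf EZ(T)=\sum_\ell T^{2\ell}/(2\ell)!=\cosh T$, so $\varphi(T)\le T$. Therefore the limit
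$$\beta=\lim_{T\to\infty}\varphi(T)/T\in(0,1]$$
exists.

Let $q(r)=F'(r)/(d-1)$. For $r\in[0,\lambda]$, let $s(r)$ be the largest root in $[0,1]$ of
$$1-s=(1-q(r)s)^{d-1}.$$
This is the survival probability of a branching process with $\mathrm{Bin}(d-1,q(r))$ offspring. It is positive exactly when $F'(r)>1$.

**Theorem 1.** *If $L$ is a queue, or if $L$ is a stack and $\lambda<\lambda_s$, then $V=O_P(k)$ and $\|\hat{\boldsymbol x}-\boldsymbol x\|_1=O_P(k\sigma)$.*

**Theorem 2.** *If $L$ is a stack, then in probability*
$$\frac{\ln V}{\sqrt k}\ \to\ \Gamma:=\beta\sqrt{\frac{d}{(d-1)\lambda}}\int_0^\lambda\sqrt{s(r)u(r)}\,dr. \tag{3}$$
*The limit is positive if and only if $\lambda>\lambda_s$.*

**Theorem 3.** *Let $L$ be a stack and $\lambda_s<\lambda<\lambda_*$. There is $\kappa>0$ such that whp at least $\kappa k$ nodes satisfy $|p_i|\ge\sigma e^{\kappa\sqrt k}$, and all nodes satisfy $|p_i|\le\sigma e^{(\Gamma+o(1))\sqrt k}$.*

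We first represent the error propagation graph as a forest with independently placed extra edges. A shallow forest gives Theorem 1. Above $\lambda_s$, the stack grows a path of linear length. Extra edges that jump along this path give Theorems 2 and 3.

### A. Exposing the graph

Give each node $d$ ordered *sockets*. Place $dk$ *points* independently and uniformly in $\{1,\dots,b\}\times(0,\lambda)$. The coordinates of a point are its bin and its *height*. A uniform matching of sockets to points yields our ensemble, conditional on no node meeting a bin twice. That event has probability bounded away from zero. It therefore suffices to work without the conditioning, counting edges with multiplicity and summing over the nodes that receive an estimate.

We generate the matching while decoding. Unmatched sockets and points are *free*. First, each point that is alone in its bin is matched to a uniformly chosen free socket. This determines the initial list.

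Thereafter a *step* is one subtraction. In step $t$, the node being peeled, called the *owner* $o(t)$, matches its next free socket to the highest free point. Let $\mathcal F_t$ record the bins of all points and the matches made before step $t$. Given $\mathcal F_t$, the highest free point is uniform among the free points, as required. There are two kinds of steps.

- In a *side step*, at least two free points remain in the bin.
- In a *closing step*, one free point remains, and it is matched to a uniformly chosen free socket. If the node $i$ of that socket has no estimate, then $i$ is estimated, $o(t)$ is called its *parent*, and we set $\xi_t=1$. Otherwise we say that $i$ is *hit*.

Set $\xi_t=0$ when no node is estimated. The steps visit, by decreasing height, the points that are not lowest in their bins. The closing steps are those at second-lowest points.

Just before step $t$, let $W_t$ be the number of free points, and $W'_t$ the number in bins with exactly two free points. Let $B_t$ be the number of bins with free points, and $U_t$ the number of nodes without an estimate. Define deterministic quantities $r_t$, $r_{\min}$ and $N$ by
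$$t=b\int_{r_t}^\lambda u(r)\,dr,\qquad r_{\min}=k^{-1/(10d)},\qquad N=\Big\lfloor b\int_{r_{\min}}^\lambda u(r)\,dr\Big\rfloor .$$

**Lemma 1.** *Whp the decoder performs more than $N$ steps and, uniformly for $t\le N+1$, with $r=r_t$ and $u=u(r_t)$,*
$$W_t\sim bru,\quad W'_t\sim br^2e^{-r},\quad B_t\sim b(u-re^{-r}),\quad W_t-W_t'\sim rB_t,\quad U_t\sim ku^d .$$

*Proof.* Suppose the current height is $\tau$, and let $n_j$ count the points of bin $j$ with height at most $\tau$. Then $W$, $W'$ and $B$ are the sums over $j$ of $n_j1\{n_j\ge2\}$, $2\cdot1\{n_j=2\}$ and $1\{n_j\ge2\}$. Moving one point changes each sum by $O(1)$. McDiarmid's inequality on a grid of heights shows that whp all three are within $O(k^{0.6})$ of their means for $\mathrm{Poisson}(\tau)$ counts, uniformly in $\tau$.

Each step reduces $W-B$ by one, and the Poisson mean of $W-B$ is $b\int_0^\tau u$. Hence $\tau/r_t=1+O(k^{-0.3})$. Since $br_{\min}^3\ge\eta k^{0.9}$, the first four estimates follow with relative error $O(k^{-0.3})$.

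Now condition on such points. Whp $U_1\sim ku(\lambda)^d$. At a closing step, $U_t$ drops by one with probability $dU_t/(W_t-1)$. Thus $U_t/\Pi_t$ is a martingale while the decoder runs, where
$$\Pi_t=\prod_{t'<t,\ t'\text{ closing}}\Big(1-\frac d{W_{t'}-1}\Big).$$
There are $B_1-B_t$ closing steps before $t$, so summation by parts gives
$$\ln\Pi_t=-d\int_{r_t}^\lambda\frac{re^{-r}}{ru(r)}\,dr+o(1)=d\ln\frac{u(r_t)}{u(\lambda)}+o(1).$$
The martingale increments are $O(r_{\min}^{-d})=O(k^{0.1})$, and Azuma's inequality gives $U_t\sim ku^d$.

Finally, $dU_t/W_t\sim F(r_t)/r_t\le\lambda/\lambda_*<1$. Estimated nodes therefore hold a fixed positive fraction of the free sockets, so the decoder cannot stop. ∎

Put $\omega_t=1/B_t$ for a side step and $\omega_t=0$ for a closing step. While the estimates of Lemma 1 hold,
$$\mathsf P\{\xi_t=1\mid\mathcal F_t\}=\frac{W'_t}{W_t}\frac{dU_t}{W_t-1}\sim q(r_t),\qquad
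\mathsf E[\omega_t\mid\mathcal F_t]\sim\frac1{bu(r_t)},\qquad \omega_t\le Ck^{-14/15}. \tag{4}$$
Whenever (4) is used, we stop the process at the first violation of those estimates. Whp there is no violation, so the resulting statements in probability hold for the original process.

In particular, let $J$ be a deterministic interval of at least $\eta\sqrt b$ steps. The martingale part of $\sum_{t\in J}\omega_t$ has variance at most $Ck^{-14/15}$ times the mean of the sum. Hence
$$\sum_{t\in J}\omega_t=(1+o_P(1))\sum_{t\in J}\frac1{bu(r_t)},\qquad \Omega:=\sum_{t\le N}\omega_t=\lambda+o_P(1). \tag{5}$$

Let the *skeleton* $\mathcal S$ record:

- the heights of all points;
- the lowest and second-lowest point of each bin;
- the sequence of sockets matched up to step $N$.

It determines the step types, the owners, the weights $\omega_t$ and the forest of parent edges. If side step $t$ lies in bin $m(i)$, we call $(t,i)$ a *link*, with *source* $t$ and *target* $i$. It represents the edge $o(t)\to i$. Every edge of the error propagation graph is a parent edge or a link.

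**Lemma 2.** *Given $\mathcal S$, the bins of the side steps are independent. The bin of side step $t$ is uniform among the $B_t$ bins that still have free points. In particular, if $i$ is estimated after step $t$, then $(t,i)$ is a link with probability $\omega_t$.*

*Proof.* Fix the heights and the two lowest points of each bin. The only constraint on any other point is that its bin have its second-lowest point below it. These constraints are separate for different points, so the conditional law is the stated product law.

For a queue or a stack, the sequence of sockets is a function of the number of initial singletons, the step types and independent uniform choices. Conditioning on it does not change that law. ∎

Let $V'$ be the sum of $V_i$ over the nodes estimated by step $N$.

**Lemma 3.** *Whp $V'\le V\le C(V'+k)$.*

*Proof.* Whp no bin has more than $\ln k$ points. After step $N$ the remaining matching is uniform, and $U/W\le Cr_{\min}$. Consider sequences of $\ell$ distinct nodes without estimates in which consecutive nodes share a bin, these bins being distinct. Their expected number is at most
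$$Ck\,(Cr_{\min}\ln k)^{\ell-1},$$
which tends to zero for $\ell=10d+2$.

Thus whp every directed path contains fewer than $\ell$ nodes estimated after step $N$. These nodes form its final segment, and every node has out-degree at most $d$. The claim follows. ∎

From now on we consider only steps up to $N$ and the nodes estimated by then.

### B. Proof of Theorem 1

Let $h_i$ be the depth of $i$ in the forest, with roots at depth one. Put
$$\bar V_i=\mathsf E[V_i\mid\mathcal S],\qquad A_t=1+\sum_{t'<t}\omega_{t'}\bar V_{o(t')} .$$
The variable $V_{o(t')}$ depends only on links with sources before $t'$. By Lemma 2, a node $i$ estimated at step $t$ therefore satisfies
$$\bar V_i=\bar V_{o(t)}+A_t.$$
Induction gives $\bar V_i\le h_iA_t$, and then $A_{t+1}\le A_t(1+\omega_th_{o(t)})$. Consequently,
$$\mathsf E[V'\mid\mathcal S]\le\Big(k+\sum_th_{o(t)}\Big)\exp\Big(\sum_t\omega_th_{o(t)}\Big). \tag{6}$$

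It suffices to show that $\mathsf Eh_{o(t)}\le C\ln(e\lambda/r_t)$ for the stopped process. Indeed, $h_{o(t)}$ is $\mathcal F_t$-measurable and the logarithm is integrable on $(0,\lambda)$. By (4), the two sums in (6) then have means $O(k)$ and $O(1)$. Lemma 3 and (2) give the theorem.

A queue processes nodes in order of depth. When a new depth begins, the nodes of that depth hold all free sockets of estimated nodes. These are at least a fraction $\eta$ of all free sockets, and they are matched before the next depth begins. Hence $W_t\le dk(1-\eta)^{h_{o(t)}-1}$. Since $W_t\ge\eta br_t^2$, the required bound follows.

For a stack, suppose the root above $o(t)$ made its first step at $t-j$. Then $h_{o(t)}\le j+1$. All steps since $t-j$ have used sockets of this root or its descendants, so
$$(d-1)(1+\xi_{t-j}+\dots+\xi_{t-1})>j .$$
For $\lambda<\lambda_s$ we have $(d-1)q\le1-\eta$ on $[0,\lambda]$. By Azuma's inequality, the displayed event has probability at most $Ce^{-\kappa j}$. Summing over $j$ gives $\mathsf Eh_{o(t)}=O(1)$. ∎

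*Remark 1.* The estimator of [1] uses all $c$ rows, and then the edge $\ell\to i$ carries the factor $-\boldsymbol g_i^\dagger\boldsymbol g_\ell/c$. Suppose all these factors have modulus at most a fixed $\rho<1$. The proof above applies to paths weighted by $\rho^{\text{length}}$, with every depth replaced by $1/(1-\rho)$. It gives $\|\hat{\boldsymbol x}-\boldsymbol x\|_1=O_P(k\sigma/\sqrt c)$ for both orders and all $\lambda<\lambda_*$. Incoherent vectors $\boldsymbol g_i$ thus prevent the instability.

### C. The long path of the stack

Let $L$ be a stack. Let $D_i$ be the set of steps owned by $i$ or by its descendants in the forest. If nonempty, $D_i$ is an interval, and we write $a_i$ for its first step. Put $w=\lceil\ln^2k\rceil$. Call $i$ *large* if $|D_i|>w$, and *small* otherwise. We say that step $t$ lies in $I\subset(0,\lambda)$ if $r_t\in I$.

**Lemma 4.**

*(a) Let $I\subset(0,\lambda)$ be a closed interval on which $F'>1$. Whp the following hold for all $i$. If $i$ is large and $a_i$ lies in $I$, then $D_i$ contains every later step in $I$. If $a_i-w$ and $a_i$ lie in $I$, then $i$ was estimated no earlier than step $a_i-w$.*

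*(b) Fix $r\in(0,\lambda)$. Let $J$ be a deterministic interval of $\Theta(\sqrt b)$ steps on which $r_t\to r$. The number of large nodes with $a_i\in J$ is*
$$\Big(\frac{s(r)}{d-1}+o_P(1)\Big)|J| .$$

*Proof.* (a) Fix $t_0$ in $I$. Let $X_t$ count the free sockets, just before step $t$, of the nodes estimated in $[t_0,t)$. It decreases by at most two per step. While $X_t\le2w$, one of these nodes is hit with probability $O(w/k)$, so the drift of $X_t$ is at least $F'(r_t)-1-o(1)\ge\eta$.

If $X_t=0$ for some $t\ge t_0+w$ in $I$, then during the preceding $w$ steps $X$ stayed at most $2w$ and had no net increase. This has probability at most $e^{-\kappa w}$. By a union bound, whp $X_t>0$ for all such pairs $(t_0,t)$.

The stack cannot leave the descendants of $i$ while one of them has a free socket. Taking $t_0=a_i$ thus proves the first assertion by induction on $t$. When $i$ is taken from the stack, no node estimated after $i$ has a free socket. Taking $t_0=a_i-w$ and $t=a_i$ proves the second assertion.

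(b) Call step $t$ *surviving* if
$$(d-1)(1+\xi_t+\dots+\xi_{t+j-1})>j\qquad\text{for all }j\le w. \tag{7}$$
If $i$ is large, then $a_i$ is surviving.

Fix $j_0$ and impose (7) only for $j\le j_0$. By (4), the $\xi_t$ near $J$ can be coupled to independent $\mathrm{Bernoulli}(q(r))$ variables so that each disagrees with probability $o(1)$. In each residue class modulo $d-1$, the fraction of steps of $J$ that satisfy the truncated condition therefore converges in probability to a constant. As $j_0\to\infty$, this constant decreases to $s(r)$, since (7) is the survival condition for the branching process explored one trial at a time.

This proves (b) when $F'(r)\le1$, because then $s(r)=0$. When $F'(r)>1$, Azuma's inequality bounds the probability that (7) fails at some $j>j_0$ by $Ce^{-\kappa j_0}$. So the fraction of surviving steps tends to $s(r)$ in each residue class.

The probability that some step within distance $w$ of $J$ hits a node estimated at most $2w$ steps earlier is $O(|J|w/k)=o(1)$. Suppose there is no such hit, and apply (a) to an interval around $r$. Every node with $a_i\in J$ then owns exactly $d-1$ steps, and it is large exactly when $a_i$ is surviving. The steps $a_i$ run through one residue class, which proves (b). ∎

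The parent of a large node is large. By (a), the large nodes with $a_i$ in $I$, ordered by $a_i$, therefore form a path in which each is the parent of the next.

### D. Proof of Theorem 2

To a link $(t,i)$ with $D_i\ne\emptyset$ assign the interval $[t,a_i)$. A *chain* is a possibly empty sequence of such links $(t_1,i_1),\dots,(t_\ell,i_\ell)$ with $t_{j+1}\in D_{i_j}$ for each $j<\ell$. The intervals of a chain are disjoint. Let $Z$ be the number of chains.

Joining consecutive links by parent edges turns distinct chains into distinct paths. Conversely, a path is determined by its endpoints, its last link and the chain formed by its other links. Thus $Z\le V'\le Ck^3Z$, and by Lemma 3 it suffices to estimate $\ln Z$.

Fix $T\ge2$ and divide the steps into $K\le C\sqrt k/T$ blocks of length $\lfloor T\sqrt b\rfloor$, the last possibly shorter. A link is *internal* to block $J$ if its target is large and $t,a_i\in J$. Let $Z_J$ count the families of internal links of $J$ with disjoint intervals. Put
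$$\nu(r)=\frac{s(r)}{(d-1)u(r)}.$$

**Lemma 5.** *In probability,*
$$\frac1{\sqrt b}\sum_J\ln Z_J\ \to\ \int_0^\lambda\frac{\varphi\big(T\sqrt{\nu(r)}\big)}{T}\,u(r)\,dr. \tag{8}$$
*The same holds when the blocks and the integral are restricted to an interval $I$.*

*Proof.* Let $Y_J$ be the number of internal links of $J$. Then $\ln Z_J\le Y_J$ and
$$\mathsf E[Y_J\mid\mathcal S]\le T\sqrt b\sum_{t\in J}\omega_t.$$
By (5), the blocks with $r_t<\delta$ contribute whp $O(T\delta)$ to the conditional mean of the left side of (8). It is therefore enough to treat $r_t\ge\delta$ for a fixed $\delta>0$. In that range $\omega_t=O(1/b)$. Given $\mathcal S$, each $Y_J$ is then a sum of independent indicators with bounded mean, so it has bounded second moment.

Fix $r\in(\delta,\lambda)$ and let $J(r)$ be the block at $r$. Shift this block to start at zero, and divide the coordinates $(t,a_i)$ of its internal links by $\sqrt b$. Apply (5) and Lemma 4(b) to subintervals. Per unit of rescaled length, the sources have total weight asymptotic to $1/(u(r)\sqrt b)$, and the large targets number $(s(r)/(d-1)+o_P(1))\sqrt b$.

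If $s(r)=0$, then $\mathsf E[Y_{J(r)}\mid\mathcal S]\to0$ in probability. Otherwise, by Lemmas 2 and 4(a), each pair with $t<a_i-w$ is a link with probability $\omega_t$. The conditional mean measure of the rescaled links therefore converges in probability to $\nu(r)$ times Lebesgue measure on $\{0\le v<v'\le T\}$. Different sources act independently, and each produces at most one internal link, with probability $o(1)$. Hence the conditional law of the links converges to the Poisson law with this intensity.

The number of disjoint families is locally constant at configurations with distinct endpoints. Together with the second-moment bound, this gives in both cases
$$\mathsf E[\ln Z_{J(r)}\mid\mathcal S]\to\varphi\big(T\sqrt{\nu(r)}\big)\quad\text{in probability}.$$
There are asymptotically $u(r)\sqrt b/T$ blocks per unit of $r$, so bounded convergence gives (8) for the conditional means. Given $\mathcal S$, the variables $\ln Z_J$ are independent and have bounded variance. Chebyshev's inequality completes the proof. ∎

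As $T\to\infty$, dominated convergence shows that the right side of (8) tends to
$$\beta\int_0^\lambda u\sqrt\nu\,dr=\Gamma\sqrt{\lambda/d}.$$

*Lower bound.* There is nothing to prove if $\lambda\le\lambda_s$. Otherwise take $I$ as in Lemma 4(a). Any family of internal links with disjoint intervals, taken from the blocks inside $I$, is a chain. Hence $Z\ge\prod_{J\text{ inside }I}Z_J$. Apply Lemma 5, let $T\to\infty$, and let $I$ increase to the interval $\{r\in(0,\lambda):F'(r)>1\}$. This gives $\ln Z\ge(\Gamma-o_P(1))\sqrt k$.

*Upper bound.* In a given chain, call a link *exceptional* if its target, or the target of the preceding link, is small. Call any other link *crossing* if $t$ and $a_i$ lie in different blocks. All remaining links are internal. Therefore
$$Z\le Z_{\rm cr}\,Z_{\rm ex}\prod_JZ_J, \tag{9}$$
where $Z_{\rm cr}$ and $Z_{\rm ex}$ count the sets that occur as the crossing links and the exceptional links of a chain.

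A family of links with disjoint intervals is determined by its set of sources and its set of targets. A chain has at most $K$ crossing links, since each of their intervals contains the last step of a block. By Lemma 2,
$$\mathsf E[Z_{\rm cr}\mid\mathcal S]\le\sum_{\ell\le K}\frac{\Omega^\ell}{\ell!}\frac{k^\ell}{\ell!}
\le T^{2K}e^{2\sqrt{\Omega k}/T}\le\exp\Big(C\sqrt k\,\frac{\ln T}{T}\Big) \tag{10}$$
whp, with $C$ independent of $T$.

Among $\ell$ exceptional links, at least $\ell/2$ have small targets. Hence some $j\ge\ell/2-1$ of their sources lie in the set $D_i$ of the preceding small target. By (4), such a set has total weight at most $k^{-0.9}$.

There are at most $k^\ell/\ell!$ choices of targets, and at most $2^\ell$ choices of the positions with constrained sources. Summing over the sources gives a weight of at most
$$k^{-0.9j}\frac{\Omega^{\ell-j}}{(\ell-j)!}
\le k^{-0.9j-0.4(\ell-j)}e^{\Omega k^{0.4}}
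\le k^{0.5-0.65\ell}e^{\Omega k^{0.4}} .$$
Thus whp
$$\mathsf E[Z_{\rm ex}\mid\mathcal S]\le\sqrt k\,\exp\big(\Omega k^{0.4}+2k^{0.35}\big)=e^{o(\sqrt k)}. \tag{11}$$

Apply Markov's inequality to (10) and (11), substitute Lemma 5 into (9), and let $T\to\infty$. This gives $\ln Z\le(\Gamma+o_P(1))\sqrt k$. ∎

### E. Proof of Theorem 3

The upper bound follows from Theorem 2 and (2). The lower bound needs a separate argument, because paths of opposite parity cancel in (1). We show that the errors double with positive probability in every $\sqrt b$ steps.

Take a nondegenerate interval $I$ as in Lemma 4(a), and divide its steps into blocks of length $\lfloor\sqrt b\rfloor$. Call a block *regular* if:

- its first half contains $a_i$ for at least $\eta\sqrt b$ large nodes; and
- its second half contains at least $\eta\sqrt b$ side steps.

Fix $\eta$ small enough. By (5), Lemma 4(b) and bounded convergence, whp all but $o(\sqrt b)$ of the $\Theta(\sqrt b)$ blocks are regular.

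Condition on the noise and on a skeleton for which this and the earlier whp statements about skeletons hold. Reveal the bin of a side step only when that bin closes, and call the step *open* until then. At the start of a block, the errors of all previously estimated nodes are known. By Lemma 2, the bins of the open steps are independent and uniform over the $\Theta(b)$ bins still to be closed.

A *reserve of level $M$* is a set of at least $\eta\sqrt b/2$ open steps $t$ with $|p_{o(t)}|\ge M$. Given the graph, each $p_i$ is Gaussian with variance at least $\sigma^2$, so whp all $|p_i|\ge\sigma/k^2$. Also, whp $\Theta(b)$ steps are open at the start of $I$. We may therefore begin with a reserve of level $\sigma/k^2$.

Each member of a newly formed reserve stays open until the end of $I$ with probability bounded below, independently of the others. By a Chernoff bound and a union bound over blocks, there is $\eta'>0$ such that whp every reserve formed below keeps at least $\eta'\sqrt b$ open members throughout $I$.

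Consider a regular block at whose start the current reserve has level $M$ and at least $\eta'\sqrt b$ open members. List the large nodes with $a_i$ in the first half of the block. Discard the first, and group the others into consecutive pairs, discarding a leftover node if necessary. Each pair consists of a parent and its child, and both are estimated within the block. Consider two events:

1. No side step of the block lies in a bin that closes within the block.
2. At least two members of the reserve are sources of links to paired nodes.

The first has probability at least $(1-C/\sqrt b)^{\sqrt b}$. The second asks for two successes in at least $\eta'\sqrt b$ trials, each of probability at least $(\eta\sqrt b-2)/b$. The events concern different side steps, so they are independent. Both hold with probability at least a constant $\kappa_0>0$.

Suppose both hold, and let $t_1,t_2$ be the first two sources in the second event. Condition on the bins of all other side steps and on the pair to which each of $t_1,t_2$ is linked. The choices within the pairs are independent fair coins.

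Put $\tilde p_i=(-1)^{h_i}p_i$. By (1),
$$\tilde p_i=\tilde p_{\mathrm{parent}(i)}+(-1)^{h_i}\Big(z_{m(i)}-\sum_{\text{links }(t,i)}p_{o(t)}\Big). \tag{12}$$
For nodes estimated in the block, the first event ensures that all sources in (12) precede the block. Their errors do not depend on the coins. By Lemma 4(a), every side step $t$ in the second half lies in $D_i$ for every paired node $i$. Summing (12) along the forest path to $o(t)$ gives
$$\tilde p_{o(t)}=\theta_t+\varepsilon_1p_{o(t_1)}+\varepsilon_2p_{o(t_2)} ,$$
where $\theta_t$ does not depend on the coins. The signs $\varepsilon_1,\varepsilon_2$ are independent and uniform, because the two nodes of a pair have depths of opposite parity.

With probability $1/4$ each, the last two terms sum to $\Delta$ and to $-\Delta$, where $\Delta=|p_{o(t_1)}|+|p_{o(t_2)}|\ge2M$. For every $t$ we have $\max(|\theta_t+\Delta|,|\theta_t-\Delta|)\ge2M$. Hence one of these two outcomes gives $|p_{o(t)}|\ge2M$ for at least half of the side steps in the second half. By the first event, these steps are open at the end of the block, so they form a reserve of level $2M$.

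Replace the current reserve whenever a block produces one of twice its level, and otherwise keep it. Each regular block does so with conditional probability at least $\kappa_0/4$. By Azuma's inequality, whp there are at least $\kappa_1\sqrt b$ doublings, for some $\kappa_1>0$.

The reserves from the later half of these doublings have level at least $\sigma k^{-2}2^{\kappa_1\sqrt b/2}$. They lie in distinct blocks and together contain $\Theta(b)$ steps. A node owns at most $d$ steps, so they involve $\Theta(k)$ distinct nodes. ∎

## VI. Numerical Evaluation

The following values come from the formulas above, not from simulation. The table lists three thresholds for the number $b/k$ of bins per nonzero entry.

| $d$ | Peeling and queue stability, $d/\lambda_*$ | Stack stability, $d/\lambda_s$ | Small components, $d(d-1)$ |
|---|---|---|---|
| 3 | 1.222 | 1.500 | 6 |
| 4 | 1.295 | 1.778 | 12 |
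| 5 | 1.425 | 2.109 | 20 |

For $d=3$, substituting $v=e^{-r}$ in (3) gives
$$\Gamma=\frac{\sqrt3\,\beta}{\lambda}\int\frac{\sqrt{v(1-v)-1/(2\lambda)}}{v^2\sqrt{1-v}}\,dv ,$$
where the integral is over $v(1-v)>1/(2\lambda)$. At $b/k=1.4$, $1.3$ and $1.23$, the ratio $\Gamma/\beta$ is approximately $0.12$, $0.24$ and $0.32$. The simulations of Ulam's sequence in [15] suggest $\beta\approx0.94$, a value not used in any proof. Thus at $b=1.23k$, replacing the queue by a stack raises the number of error paths from $O_P(k)$ to roughly $e^{0.3\sqrt k}$.

Two questions remain open. Theorem 3 gives the order of the logarithm of the actual error but not its leading constant. At $\lambda=\lambda_s$, Theorem 2 shows only that $\ln V=o_P(\sqrt k)$.
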